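# Tight Query Complexity for Policy Optimization under Two-Sided Łojasiewicz Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast an objective can be maximized using the properties that explain the linear convergence of softmax policy gradient (PG): non-uniform smoothness, a Łojasiewicz inequality and its reverse. Lu et al. (2024) showed that PG with a line-search needs $O(\ln(1/\epsilon))$ iterations under these properties. We determine how far this guarantee can be improved. Let $D\propto\ln(1/\epsilon)$ be the iteration bound of normalized PG, and let $\kappa$ be the ratio of the two Łojasiewicz constants. For every fixed $\kappa$ above an absolute constant, the optimal number of queries as $D\to\infty$ is
$$D\cdot\exp\big(-\Theta(\sqrt{\ln D}/\kappa)\big).$$
The lower bound holds for randomized algorithms that see derivatives of every order. Its hard instance is a two-armed bandit with a non-linear softmax parameterization. The upper bound is attained by adding recursive extrapolation to normalized PG, and needs no concavity. Hence linear convergence is never optimal under these assumptions, but the exponent of $\ln(1/\epsilon)$ cannot be reduced.

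## 1 Introduction

The softmax PG objective is not concave, and its analysis rests on a few inequalities. Mei et al. (2020) proved that its gradient norm is bounded below and above by multiples of the sub-optimality. These are the Łojasiewicz and reversed Łojasiewicz conditions, and they lead to a $\Theta(1/\epsilon)$ rate for small constant step-sizes. Mei et al. (2021) showed that the Hessian is bounded by a multiple of the gradient norm, and deduced that normalized PG converges linearly.

Lu et al. (2024) treated these inequalities as assumptions on an abstract objective, with the aim of going beyond tabular policies. Their Theorem 2 gives a linear rate for an Armijo line-search on the logarithm of the sub-optimality. Linear rates have since been proved for the ordinary Armijo line-search (Vaswani & Babanezhad, 2025), and for steepest descent, RMSProp and Adam (Vaswani et al., 2026).

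Existing lower bounds do not say whether these linear rates are optimal. Those of Mei et al. (2020) and Vaswani et al. (2026) concern particular updates. Algorithm-independent bounds are known for uniformly smooth functions under the Polyak–Łojasiewicz condition (Yue et al., 2023) and its variants (Masiha et al., 2026), and for convex functions with non-uniform smoothness (Lobanov, 2026). To our knowledge, none covers the class considered here.

The obstacle is the reversed inequality, which makes the log-sub-optimality Lipschitz. The usual hard functions (Carmon et al., 2020) force $d$ orthogonal unit moves, so they gain order $d$ over a distance of order $\sqrt d$. Their ratio $\kappa$ is therefore at least of order $\sqrt d$. For fixed $\kappa$, such a chain has bounded length, however small $\epsilon$ is. We overcome this obstacle, and also show that an algorithm can exploit it.

**Contribution 1**: In Section 3, we construct arbitrarily long chains whose gradient norm stays between two constants on the whole space. They show that every algorithm needs $D\exp(-O(\sqrt{\ln D}/\kappa))$ queries, up to a power of $\ln D$.

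**Contribution 2**: In Section 4, we give a first-order method that needs only $D\exp(-\Omega(\sqrt{\ln D}/\kappa))$ queries. This is $o(\ln(1/\epsilon))$, and it matches the lower bound, including the dependence of the exponent on $\kappa$.

## 2 Problem Setup & Background

We maximize a $C^2$ function $f:\mathbb R^m\to\mathbb R$ from $\theta_1=0$, where $f(\theta_1)<f^*:=\sup f<\infty$. The class $\mathcal F(L_1,\mu,\nu)$ consists of the functions, in any dimension, that satisfy the following conditions for all $\theta$.

1. *Non-uniform smoothness:* $\|\nabla^2f(\theta)\|\le L_1\|\nabla f(\theta)\|$.
2. *Non-uniform Łojasiewicz:* $\|\nabla f(\theta)\|\ge C(\theta)[f^*-f(\theta)]$, where $C(\theta)>0$, and $C(\theta)^2\ge\mu$ whenever $f(\theta)\ge f(\theta_1)$.
3. *Reversed Łojasiewicz:* $\|\nabla f(\theta)\|\le\nu[f^*-f(\theta)]$.

These are the assumptions of Lu et al. (2024, Theorem 2), with smoothness in its Hessian form. They require $C(\theta)^2\ge\mu$ only at the iterates. Requiring it on the whole super-level set strengthens our lower bound, and our upper bound uses it only at the iterates.

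Condition 1 implies condition 3 with $\nu=L_1$ (Lemma 5; see also Vaswani & Babanezhad, 2025), so we assume $\nu\le L_1$. For $\epsilon\in(0,1)$, a point is *$\epsilon$-optimal* if $f^*-f(\theta)\le\epsilon[f^*-f(\theta_1)]$. Define
$$\kappa:=\frac{\nu}{\sqrt\mu}\ge1,\qquad D:=\frac{L_1}{\sqrt\mu}\ln\frac1\epsilon .$$

An *algorithm* chooses each query from the previous answers and a random seed. It may know $L_1,\mu,\nu,\epsilon$ and $f^*$. A query returns the value and all derivatives of $f$ at a point, and the output counts as a query. Table 1 compares the resulting guarantees.

| Method | Complexity on $\mathcal F(L_1,\mu,\nu)$ |
|---|---|
| Log-loss line-search (Lu et al., 2024) | $O(\kappa D)$ iterations |
| Normalized PG (Mei et al., 2021) | $O(D)$ queries |
| **Algorithm 1 (this work)** | $O\big(De^{-\sqrt{\ln D}/(261\kappa)}\big)$ queries |
| **Any algorithm (this work)**, $\kappa\ge\kappa_0$ | $\Omega\big(D(\ln D)^{-7}e^{-1100\sqrt{\ln D}/\kappa}\big)$ queries |

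*Table 1: Cost of finding an $\epsilon$-optimal point in the exact setting.*

## 3 Lower Bound in the Exact Setting

Consider a two-armed bandit with rewards $1$ and $0$, and a softmax policy with logits $z(\theta)$ and $0$. Its expected reward is
$$f(\theta)=\pi_\theta(a^*)=\frac1{1+e^{-z(\theta)}}.\tag{1}$$
The following theorem, proved in Appendix B.1, shows that such objectives are hard for every algorithm.

**Theorem 1.** *There are absolute constants $\kappa_0,D_0$ with the following property. Suppose $L_1\ge\nu\ge\kappa_0\sqrt\mu$ and $D\ge D_0$. There is a dimension $m\le11D^8$ such that, for every algorithm, some smooth $z:\mathbb R^m\to\mathbb R$ satisfies:*

*(i) the objective (1) belongs to $\mathcal F(L_1,\mu,\nu)$, with $C(\theta)=2\sqrt\mu\,\pi_\theta(a^*)$;*

*(ii) with probability at least $9/10$, no query with index at most*
$$\frac{10^{-8}\,D}{(\ln D)^7}\exp\Big(-\frac{1100\sqrt{\ln D}}{\kappa}\Big)$$
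*is $\epsilon$-optimal.*

Here $C(\theta)$ is proportional to the probability of the optimal arm, as it is for tabular bandits. That probability starts at $1/2$, so the difficulty does not come from a poor initialization. The proof also applies to $f=1-e^{-z}$, for which $C(\theta)^2\ge\mu$ on the whole space.

### 3.1 The Hard Instance

The logit $z$ is built from the following function.

**Proposition 1.** *Let $0<\beta\le10^{-6}$ and $k\ge1/\beta$, and let $d$ be an integer with $2\le d\le e^k$. Set $S:=14k^3e^{5\sqrt{\beta k}}$. There is a $C^\infty$ function $H:\mathbb R^d\to\mathbb R$ with $H(0)=0$ such that:*

*(a) $\sqrt\beta/4\le\|\nabla H(x)\|\le10$ for all $x$;*

*(b) $\|\nabla^2H(x)\|\le9k^3$ for all $x$;*

*(c) for $1\le t<d$, on the set $\{x:|x_l|\le2\text{ for all }l\ge t\}$, the function $H$ is independent of $x_{t+1},\dots,x_d$ and is at most $4St$;*

*(d) $|H(x)-\langle\nabla H(x),x\rangle|\le e^{2k}$ for all $x$.*

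Property (c) says that each query reveals one coordinate, and that each coordinate is worth at most $4S$. The main point is that the bounds in (a) do not depend on $d$.

To construct $H$, let $B:=k^3$, $\Lambda:=5\sqrt{\beta k}$ and $\lambda(a):=Se^{-a}$ for $a\in[0,\Lambda]$. Thus $\lambda\ge14B$ and $5\le\Lambda\le\sqrt k$. Let
$$\psi(s):=\int_{-\infty}^s\min\{(u-1)^+,\,1,\,(8-u)^+\}\,du,$$
which equals $0$ for $s\le1$ and $6$ for $s\ge8$. With the convention $x_0:=8B$, define for $1\le l\le d$ and $0\le j<d$
$$y_l:=x_l-B+B\psi(x_{l-1}/B),\qquad r_j:=\Big(B^2+\sum_{l>j}(y_l^+)^2\Big)^{1/2}.$$
Thus $r_j$ measures the tail of $y$ beyond coordinate $j$. We take a soft minimum over $j$, charging $\lambda(a)$ per coordinate:
$$g(a):=-\ln\sum_{j=0}^{d-1}e^{-\lambda(a)j-r_j},\qquad\tau:=g+g'.$$
By Lemma 1, $\tau$ is positive and non-increasing, and it is the typical tail length selected by the soft minimum. Next, let
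$$q(a):=\int_0^a\Big(\frac{\tau(a)}{\tau(b)}\Big)^\beta db,\qquad\Gamma(a):=\int_0^aq(b)\,db,\qquad w:=e^{-\Gamma},$$
$$\Phi(g):=g(0)+\int_0^\Lambda w(a)\tau(a)\,da .$$
Writing $F(r):=\Phi(g)$, we set
$$\bar H(x):=F(r(x))-V(x),\qquad V(x):=\Big(B^2+\sum_{l=1}^d\big((-x_l-B)^+\big)^2\Big)^{1/2}.\tag{2}$$
The function $H$ is a mollification of $\bar H$, shifted to vanish at the origin.

The idea is as follows. The gradient of one soft minimum is an average of tail directions. Tails of very different lengths are nearly orthogonal, so this average can have norm of order $k^{-1/2}$. Integrating over $a$ spreads a total mass $\Lambda$ over only $O(k)$ length scales, which forces a norm of order at least $\Lambda/\sqrt k$.

Without $w$, the norm could also be as large as $\Lambda$. The quantity $\Gamma$ tracks the accumulated squared norm, and $w$ switches the integral off once it is large enough. The range of charges costs a factor $e^\Lambda$ in $S$, which produces the exponential factor in Theorem 1.

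## 4 Policy Gradient with Extrapolation

We now show that this exponential factor is real. The basic step is normalized PG.

**Update 1** (Normalized PG, True Gradient). $\theta^+=\theta+\ell\,\nabla f(\theta)/\|\nabla f(\theta)\|$, where $\ell:=1/(2L_1)$.

We measure progress by
$$\phi(\theta):=-\frac{4L_1}{\sqrt\mu}\ln\big(f^*-f(\theta)\big).$$
Update 1 increases $\phi$ by at least $1$ (Lemma 5), and an increase of $4D$ gives an $\epsilon$-optimal point. Let $n:=\lceil\log_2(4D)\rceil$. The following procedure increases $\phi$ by at least $2^i$.

**Algorithm 1:** $\mathrm{Ascend}(\theta,i)$

1. If $2^i<128n$, apply Update 1 exactly $2^i$ times and return the result.
2. Set $G:=2^{i-1}$ and $\theta':=\mathrm{Ascend}(\theta,i-1)$.
3. Set $u_1:=2+\frac{i-1}{n}-\frac{\|\theta'-\theta\|^2}{(G\ell)^2}$ and $j:=\lfloor\log_2(Gu_1/64)\rfloor$.
4. Set $\theta'':=2\theta'-\theta$. If $\phi(\theta'')\ge\phi(\theta')+G-2^j$, return $\mathrm{Ascend}(\theta'',j)$.
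5. Otherwise, return $\mathrm{Ascend}(\theta',i-1)$.

Step 4 is the pattern move of Hooke & Jeeves (1961), tried at every scale. If it succeeds, it saves most of a recursive call. If it fails, condition 3 forces the path to bend. A path that gains at a steady rate in a Lipschitz function cannot bend much at many scales. This is the principle behind the multiscale estimates of Jones (1990), and we use only its simplest form, the parallelogram law.

**Theorem 2.** *Let $f\in\mathcal F(L_1,\mu,\nu)$ and $D\ge1$. Then $\mathrm{Ascend}(\theta_1,n)$ returns an $\epsilon$-optimal point using at most*
$$144\,D\exp\Big(-\frac{\sqrt{\ln D}}{261\,\kappa}\Big)$$
*value and gradient queries.*

The proof is in Appendix C. Like the log-loss line-search, Algorithm 1 uses $f^*$. It also uses $L_1$ and $\mu$, but not $\nu$.

Let $T^*$ be the least number of queries that suffices, in every dimension, to find an $\epsilon$-optimal point of every $f\in\mathcal F(L_1,\mu,\nu)$ with probability $1/2$. Taking logarithms in Theorems 1 and 2 gives the following.

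**Corollary 1.** *As $D\to\infty$, uniformly for $\kappa_0\le\kappa\le\sqrt{\ln D}/\ln\ln D$,*
$$T^*=D\exp\big(-\Theta(\sqrt{\ln D}/\kappa)\big).$$
*For larger $\kappa$, we have $D/(\ln D)^{O(1)}\le T^*\le144D$.*

Thus, for fixed problem constants with $\kappa\ge\kappa_0$, the best sub-optimality guarantee after $T$ queries is $\exp\big(-Te^{\Theta(\sqrt{\ln T}/\kappa)}\big)$. For fixed $\epsilon$, the corollary also rules out any improvement in the power of $L_1/\sqrt\mu$.

## 5 Discussion

We determined the query complexity of the class for which Lu et al. (2024) proved linear convergence, up to constants in the exponent and powers of $\ln D$. Normalized PG can be accelerated by an unbounded factor, but not by any power of $D$.

The results are asymptotic. Our proof takes $\kappa_0=2.2\cdot10^5$ and $\ln D_0=10^6$, and we do not claim a practical speed-up. The lower bound uses a non-linear parameterization, so it does not exclude faster methods that exploit tabular structure. The complexity for $\kappa$ close to $1$, and for stochastic gradients, is not settled here.

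## References

Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120, 2020.

R. Hooke and T. A. Jeeves. "Direct search" solution of numerical and statistical problems. *Journal of the ACM*, 8:212–229, 1961.

P. W. Jones. Rectifiable sets and the traveling salesman problem. *Inventiones Mathematicae*, 102:1–15, 1990.

A. Lobanov. A few accelerated algorithms for convex optimization under $(H_0,H_1)$-smoothness. arXiv:2608.04884, 2026.

M. Lu, M. Aghaei, A. Raj, and S. Vaswani. Towards principled, practical policy gradient for bandits and tabular MDPs. *Reinforcement Learning Conference*, 2024. arXiv:2405.13136.

S. Masiha, N. Kiyavash, and P. Thiran. Sharp first-order lower bounds under $\alpha$-Polyak-Łojasiewicz conditions. arXiv:2606.28278, 2026.

J. Mei, C. Xiao, C. Szepesvári, and D. Schuurmans. On the global convergence rates of softmax policy gradient methods. *ICML*, 2020.

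J. Mei, Y. Gao, B. Dai, C. Szepesvári, and D. Schuurmans. Leveraging non-uniformity in first-order non-convex optimization. *ICML*, 2021.

S. Vaswani and R. Babanezhad. Armijo line-search can make (stochastic) gradient descent provably faster. *ICML*, 2025.

S. Vaswani, Y. Sun, and R. Babanezhad. Convergence of steepest descent and Adam under non-uniform smoothness. *ICML*, 2026.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

P. Yue, C. Fang, and Z. Lin. On the lower bound of minimizing Polyak-Łojasiewicz functions. *COLT*, 2023.

---

# Supplementary Material

## Organization of the Appendix

- A. Definitions
- B. Proofs in Section 3
- C. Proofs in Section 4

## A Definitions

Unmarked norms are Euclidean or operator norms, and $s^+:=\max\{s,0\}$. In Appendix B, integrals without limits are over $[0,\Lambda]$.

For $r\in[B,\infty)^d$, the soft minimum defines the probability distribution
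$$p_a(j):=\exp\big(g(a)-\lambda(a)j-r_j\big),\qquad0\le j<d.$$
We write $\mathbb P_a,\mathbb E_a,\mathrm{Var}_a,\mathrm{Cov}_a$ for $j\sim p_a$. The entropy $\mathbb E_a[-\ln p_a(j)]$ lies in $[0,k]$, since $d\le e^k$.

For $\alpha>0$ and integrable $\varphi$, define
$$\mathcal E_\alpha(\varphi):=\iint\varphi(a)\varphi(b)\,e^{-\alpha|\ln\tau(a)-\ln\tau(b)|}\,da\,db.$$
The Fourier representation of $e^{-\alpha|s|}$ gives
$$\mathcal E_\alpha(\varphi)=\int_{\mathbb R}\Big|\int\varphi(a)e^{\mathrm i\omega\ln\tau(a)}da\Big|^2\frac{\alpha\,d\omega}{\pi(\alpha^2+\omega^2)}.\tag{3}$$
Hence $\sqrt{\mathcal E_\alpha}$ is a seminorm. It is bounded by the $L^1$ norm because the kernel is at most $1$.

## B Proofs in Section 3

### B.1 Proof of Theorem 1

Take $\kappa_0=2.2\cdot10^5$ and $\ln D_0=10^6$. Set
$$k:=\ln D,\qquad\beta:=\max\{(220/\kappa)^2,\,1/k\},\qquad d_0:=\frac{D}{14800\,k^4S},\qquad d:=\lfloor d_0\rfloor,$$
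with $S$ as in Proposition 1. Since $5\sqrt{\beta k}\le5+1100\sqrt k/\kappa$, the bound in the theorem is at most $d_0/2$. If $d_0<2$, claim (ii) is vacuous, and a linear $z$ with $\|\nabla z\|=2\sqrt\mu$ satisfies (i). Otherwise Proposition 1 applies and $d-1\ge\lfloor d_0/2\rfloor$, so it suffices to treat the first $d-1$ queries.

**Step 1: Embedding.** We use a random rotation, as in Woodworth & Srebro (2016) and Carmon et al. (2020). A radial rescaling handles unbounded queries without creating stationary points.

Let $\delta:=e^{-3k}$ and $m:=d+\lceil10d^2/\delta^2\rceil\le11D^8$. Let $Q\in\mathbb R^{m\times d}$ have uniformly random orthonormal columns $u_1,\dots,u_d$. With $H_0:=4Sd\le e^{2k}$, define
$$b(\theta):=\sqrt{1+\delta^2\|\theta\|^2},\qquad x:=\frac{Q^\top\theta}{b(\theta)},\qquad h(\theta):=H_0+b(\theta)\,[H(x)-H_0].$$
Then $h(0)=0$. Put $R:=H(x)-H_0-\langle\nabla H(x),x\rangle$, so that $|R|\le2e^{2k}$ by (d). Differentiating,
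$$\nabla h=Q\nabla H+R\nabla b,\qquad\nabla^2h=\frac1b(Q-\nabla b\,x^\top)\,\nabla^2H\,(Q-\nabla b\,x^\top)^\top+R\nabla^2b.$$
We have $\|\nabla b\|\le\delta$, $\|\nabla^2b\|\le\delta^2$ and $\|x\|\le1/\delta$. Since $2e^{-k}\le\sqrt\beta/20$, properties (a) and (b) give
$$\sqrt\beta/5\le\|\nabla h\|\le11,\qquad\|\nabla^2h\|\le37k^3.$$

**Step 2: Membership in the class.** Let $z(\theta):=c_1h(c_2\theta)$, where
$$c_1:=\frac{3700k^3\sqrt\mu}{\beta L_1},\qquad c_2:=\frac{L_1\sqrt\beta}{370k^3}.$$
Then $c_1c_2=10\sqrt{\mu/\beta}$, and Step 1 yields
$$2\sqrt\mu\le\|\nabla z\|\le110\sqrt{\mu/\beta}\le\nu/2,\qquad\|\nabla^2z\|\le\tfrac12L_1\|\nabla z\|.$$
The function $z$ is unbounded along its gradient flow. So the objective (1) has $f^*=1$, while $f(0)=1/2$. Moreover,
$$\nabla f=f(1-f)\nabla z,\qquad\nabla^2f=f(1-f)\big[\nabla^2z+(1-2f)\nabla z\nabla z^\top\big].$$
The first identity gives conditions 2 and 3 with $C(\theta)=2\sqrt\mu f(\theta)$. The second gives $\|\nabla^2f\|\le\frac12(L_1+\nu)\|\nabla f\|$, and hence condition 1.

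Since $1/\beta\le k$, the choice of $d$ ensures $c_1H_0\le\ln(1/\epsilon)$. If $h(c_2\theta)<H_0$, then $1-f(\theta)>1/(1+1/\epsilon)\ge\epsilon/2$. Such a point is not $\epsilon$-optimal.

**Step 3: One coordinate per query.** Let $f_t$ be defined like $f$, with the columns $u_{t+1},\dots,u_d$ replaced by zero. Consider the run in which query $t$ is answered using $f_t$. Its $t$-th query $\tilde\theta_t$ depends only on the seed and $u_1,\dots,u_{t-1}$.

Conditionally on these, each $u_l$ with $l\ge t$ is uniform on the unit sphere of a subspace of dimension at least $m-d$. By Chebyshev's inequality,
$$\Pr\big[|\langle u_l,\tilde\theta_t\rangle|>\delta\|\tilde\theta_t\|\big]\le\frac1{\delta^2(m-d)}\le\frac1{10d^2}.$$
With probability at least $9/10$, none of these events occurs for $1\le t\le l\le d$. In that case, the vector $x$ associated with $c_2\tilde\theta_t$ has $|x_l|<1$ for all $l\ge t$.

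By (c), for every $t<d$ we then have $f=f_t$ near $\tilde\theta_t$, and $h(c_2\tilde\theta_t)<H_0$. By induction on $t$, the true run makes the same first $d-1$ queries, and none is $\epsilon$-optimal. Averaging over $Q$ gives a fixed $Q$ for which this holds with probability at least $9/10$ over the seed. ∎

### B.2 Proof of Proposition 1

We first establish the four properties for the function $\bar H$ in (2), using Lemmas 1–4 below.

**Gradient formula.** The gradient of $r_j$ with respect to $y$ is $v_j:=(y_l^+\mathbf 1\{l>j\})_l/r_j$. These vectors are non-negative, have norm at most $1$, and satisfy
$$\langle v_i,v_j\rangle=\frac{\min\{r_i,r_j\}^2-B^2}{r_ir_j}.\tag{4}$$
The Jacobian $J:=\partial y/\partial x$ is the identity plus a subdiagonal with entries in $[0,1]$. Thus $\|J\|\le2$, and $J^\top v\ge v$ coordinatewise whenever $v\ge0$.

Since $\nabla_yg(a)=\mathbb E_av_j$, Lemma 2 gives
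$$\nabla\bar H=J^\top(M+M_1+M_2)-\nabla V,\qquad M:=\int w(a)\,\mathbb E_av_j\,da,$$
where $M_1\ge0$, $\|M_1\|\le1$ and $\|M_2\|\le8\beta$. Also $-\nabla V\ge0$ and $\|\nabla V\|\le1$. Non-negative vectors cannot cancel, so
$$\max\{\|M\|,\|\nabla V\|\}-16\beta\le\|\nabla\bar H\|\le2\|M\|+3+16\beta.\tag{5}$$

**Upper bound on the gradient.** Call a pair $(a,j)$ *typical* if $|r_j-\tau(a)|\le\tau(a)/2$. By Lemma 1, the other pairs contribute a vector of norm at most $\beta/2$ to $M$.

For typical $(a,i)$ and $(b,j)$, the ratio $\min\{r_i,r_j\}/\max\{r_i,r_j\}$ is within a factor $3$ of $e^{-|\ln\tau(a)-\ln\tau(b)|}$. By (4) and Lemma 3,
$$\|M\|\le\sqrt{3\mathcal E_1(w)}+\beta/2\le3.$$
Hence $\|\nabla\bar H\|\le10$ by (5).

**Lower bound on the gradient.** If some $x_l\le-2B$, then $\|\nabla V\|\ge1/\sqrt2$. Suppose instead that $x_l>-2B$ for all $l$.

We first show that short tails are unlikely. If $x_j\ge8B$, which includes $j=0$, then $y_{j+1}\ge3B$ and so $r_j\ge3B$. Therefore $r_j<2B$ implies $j\ge1$ and $x_j<8B$. It follows that $y_j\le13B$ and $r_{j-1}\le r_j+13B$. Since $\lambda\ge14B$, we get $p_a(j)\le e^{-B}p_a(j-1)$. Summing over such $j$ gives $\mathbb P_a[r_j<2B]\le e^{-B}$.

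Let $\tilde w(a):=w(a)\,\mathbb P_a[(a,j)\text{ is typical and }r_j\ge2B]$. Then $\int|w-\tilde w|\le\beta/2+\Lambda e^{-B}\le\beta$. For two pairs counted by $\tilde w$, (4) gives
$$\langle v_i,v_j\rangle\ge\tfrac14e^{-|\ln\tau(a)-\ln\tau(b)|}.$$
All other inner products are non-negative. Using the seminorm property and Lemma 3,
$$\|M\|\ge\tfrac12\sqrt{\mathcal E_1(\tilde w)}\ge\tfrac12\big(\sqrt{\mathcal E_1(w)}-\beta\big)\ge0.46\sqrt\beta-\beta/2.$$
In both cases, (5) and $\beta\le10^{-6}$ give $\|\nabla\bar H\|\ge\sqrt\beta/3$.

**Smoothness.** By Lemma 4 and polarization, $\nabla F$ is $2k^3$-Lipschitz from $\ell_\infty$ to $\ell_1$ on $[B,\infty)^d$. By Lemma 2, $\|\nabla F\|_1\le\Lambda+2$.

The maps $y\mapsto v_j$, $x\mapsto J$ and $x\mapsto\nabla V$ are $(1/B)$-Lipschitz. So each $r_j$ is $2$-Lipschitz in $x$ and has a $(5/B)$-Lipschitz gradient. By the chain rule, $\nabla\bar H$ is Lipschitz with constant at most
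$$8k^3+5(\Lambda+2)/B+1/B\le9k^3.$$

**Chain property.** Suppose $|x_l|\le B$ for all $l\ge t$, where $1\le t<d$. Then $y_l\le0$ for $l>t$. On this set, $r$ and $V$ are independent of $x_{t+1},\dots,x_d$, and $r_t=B$. Hence $0<\tau(a)\le g(a)\le\lambda(a)t+B$. Since $w\le1$ and $V\ge B$,
$$\bar H(x)\le2St+\Lambda B\le3St.$$
Also $\bar H(0)\ge-B$, because $F>0$ and $V(0)=B$.

**Approximate homogeneity.** Scaling $g$ by a positive constant leaves $w$ unchanged, so $\Phi$ is homogeneous of degree one. By Euler's identity, $F=\int g\,d\mathfrak m$, with $\mathfrak m$ as in Lemma 2. Therefore
$$F-\langle\nabla_xF,x\rangle=\int\Big(g(a)-\mathbb E_ar_j+\mathbb E_a\big[r_j-\langle v_j,Jx\rangle\big]\Big)\,d\mathfrak m(a).$$
From $g-r_j=\lambda j+\ln p_a(j)$ we get $|g-\mathbb E_ar_j|\le Sd+k$. Next,
$$r_j-\langle v_j,Jx\rangle=B^2/r_j+\langle v_j,y-Jx\rangle,$$
and every coordinate of $y-Jx$ has absolute value at most $9B$. This term is thus at most $10B\sqrt d$ in absolute value. Similarly, $|V-\langle\nabla V,x\rangle|\le2B\sqrt d$. Altogether,
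$$|\bar H-\langle\nabla\bar H,x\rangle|\le3(\Lambda+3)Sd.$$

**Mollification.** Convolve $\bar H$ with a smooth probability density supported in the ball of radius $\sqrt\beta/(108k^3)\le1$. The value of the result at $0$ lies in $[-B-10,\,3S]$. Subtract this value to obtain $H$.

The gradient changes by at most $\sqrt\beta/12$, and convolution preserves the upper bounds on the gradient and its Lipschitz constant. This proves (a) and (b). Property (c) follows from $B\ge3$ and $B+10\le S$. Finally, the quantity in (d) is at most $3(\Lambda+3)Sd+10+3S\le e^{2k}$. ∎

### B.3 Additional Lemmas

Throughout, $r\in[B,\infty)^d$ is arbitrary.

**Lemma 1.** *We have $B/2\le\tau\le g$ and $\tau'=-\mathrm{Var}_a(\lambda j)\le0$. Moreover,*
$$\ln\frac{\tau(0)}{\tau(\Lambda)}\le2k,\qquad\int\mathbb P_a\big[|r_j-\tau(a)|>\tau(a)/2\big]\,da\le\frac\beta2.$$

*Proof.* Since $\lambda'=-\lambda$, we have $g'=-\mathbb E_a[\lambda j]$ and $g''=\mathbb E_a[\lambda j]-\mathrm{Var}_a(\lambda j)$. This gives $\tau\le g$ and the formula for $\tau'$. It also gives
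$$r_j-\tau=-(\lambda j-\mathbb E_a[\lambda j])-\ln p_a(j).\tag{6}$$
Let $r_{\min}:=\min_jr_j\ge B$. Taking expectations in (6) shows that $\tau\ge r_{\min}-k\ge r_{\min}/2$. On the other hand, $g\le Sd+r_{\min}$. Hence $\tau(0)/\tau(\Lambda)\le2+28de^\Lambda\le e^{2k}$.

By (6), $\mathbb E_a|r_j-\tau|\le\sqrt{-\tau'}+k$. Also $\int(-\tau')/\tau^2\le2/B$. By the Markov and Cauchy–Schwarz inequalities, the integral in the statement is at most
$$2\int\frac{\sqrt{-\tau'}+k}{\tau}\le2\sqrt{\frac{2\Lambda}B}+\frac{4k\Lambda}B\le\frac1{2k}\le\frac\beta2.\qquad∎$$

The next lemma shows that the dependence of $w$ on $g$ has little effect on the derivative of $\Phi$.

**Lemma 2.** *The derivative of $\Phi$ at $g$ in a smooth direction $\varphi$ is $\int\varphi\,d\mathfrak m$, where*
$$\mathfrak m=w\,da+\mathfrak m_1+\mathfrak m_2.$$
*Here $\mathfrak m_1$ is a probability measure, and $\mathfrak m_2$ is a signed measure of total variation at most $8\beta$.*

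*Proof.* Define the non-negative functions
$$\sigma:=-\frac{\tau'}\tau,\qquad Z(a):=\int_a^\Lambda w\tau,\qquad X:=\frac{qZ}\tau,\qquad Y(a):=\tau(a)^{-1-\beta}\int_a^\Lambda Z\tau^\beta.$$
Let dots denote derivatives in the direction $\varphi$. Then $\dot\tau=\varphi+\varphi'$, and
$$\dot q(a)=\beta\int_0^a\Big(\frac{\tau(a)}{\tau(b)}\Big)^\beta\Big(\frac{\dot\tau(a)}{\tau(a)}-\frac{\dot\tau(b)}{\tau(b)}\Big)db.$$
Exchanging the order of integration,
$$\dot\Phi=\varphi(0)+\int w\dot\tau-\int Z\dot q=\varphi(0)+\int\big[w+\beta(Y-X)\big](\varphi+\varphi').$$
Now integrate by parts, using $w'=-qw$, $w(0)=1$ and $X(0)=X(\Lambda)=Y(\Lambda)=0$. This gives the stated decomposition with
$$\mathfrak m_1=qw\,da+w(\Lambda)\delta_\Lambda,\qquad\mathfrak m_2=\beta\,(Y-X-Y'+X')\,da-\beta Y(0)\delta_0,$$
where $\delta_0,\delta_\Lambda$ are point masses. Since $\int qw=1-w(\Lambda)$, the measure $\mathfrak m_1$ has mass one.

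To bound $\mathfrak m_2$, note that $q'=1-\beta\sigma q$, and so
$$X'=Z/\tau+(1-\beta)\sigma X-qw,\qquad Y'=(1+\beta)\sigma Y-Z/\tau.$$
As $\int X'=0$, the two non-negative terms of $X'$ have total integral $\int qw\le1$. Hence $\int|X'|\le2$ and $\int Z/\tau\le1$. Integrating $Y'$ gives $Y(0)+(1+\beta)\int\sigma Y=\int Z/\tau$. Hence $Y(0)+\int|Y'|\le2$.

Finally, $q'\le1$ and $q(0)=0$ imply $q^2\le2\Gamma$. Since $\tau$ is non-increasing and $\Gamma'=q\ge0$,
$$\int X=\int w(b)\int_0^bq(a)\frac{\tau(b)}{\tau(a)}\,da\,db\le\int e^{-\Gamma}\sqrt{2\Gamma}\,q\le\int_0^\infty e^{-s}\sqrt{2s}\,ds\le2,$$
$$\int Y=\int\frac{Z(b)}{\tau(b)}\int_0^b\Big(\frac{\tau(b)}{\tau(a)}\Big)^{1+\beta}da\,db\le\int X\le2.$$
Adding the four bounds proves the claim. ∎

**Lemma 3.** $(1-e^{-2})\beta\le\mathcal E_1(w)\le2$.

*Proof.* We have
$$\mathcal E_\beta(w)=2\int w(a)\int_0^aw(b)\Big(\frac{\tau(a)}{\tau(b)}\Big)^\beta db\,da.$$
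Since $w(a)\le w(b)\le1$ for $b\le a$,
$$1-w(\Lambda)^2=2\int w^2q\le\mathcal E_\beta(w)\le2\int wq\le2.$$
Comparing kernels gives $\mathcal E_1(w)\le\mathcal E_\beta(w)$. By (3) and $\frac1{1+\omega^2}\ge\frac{\beta^2}{\beta^2+\omega^2}$, we also have $\mathcal E_1(w)\ge\beta\,\mathcal E_\beta(w)$.

It remains to prove $\Gamma(\Lambda)\ge1$. By Lemma 1, the range of $\ln\tau$ is covered by at most $2\beta k+1\le3\beta k$ disjoint intervals of length $1/\beta$. Their preimages partition $[0,\Lambda]$, and the kernel of $\mathcal E_\beta$ is at least $1/e$ within each part. By Cauchy–Schwarz,
$$\Gamma(\Lambda)=\tfrac12\mathcal E_\beta(1)\ge\frac{\Lambda^2}{6e\beta k}=\frac{25}{6e}>1.\qquad∎$$

**Lemma 4.** *If $\|\xi\|_\infty\le1$, then $|\xi^\top\nabla^2F(r)\,\xi|\le k^3$.*

*Proof.* Let dots denote derivatives along $r+s\xi$ at $s=0$. Then
$$\dot g=\mathbb E_a\xi_j,\qquad\ddot g=-\mathrm{Var}_a(\xi_j),\qquad\dot\tau=\mathbb E_a\xi_j+\mathrm{Cov}_a(\xi_j,\lambda j).$$
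Put $\zeta:=\dot\tau/\tau$. By Lemma 1, $|\dot\tau|\le1+\sqrt{-\tau'}$, and therefore
$$I:=\int\tau\zeta^2\le\int\frac{2-2\tau'}\tau\le\frac{4\Lambda}B+4k\le5k.$$
By the chain rule,
$$\ddot F=\int\ddot g\,d\mathfrak m+\frac{d^2}{ds^2}\Phi(g+s\dot g)\Big|_{s=0}.$$
The first term has absolute value at most $\Lambda+2$ by Lemma 2.

In the second term, $\tau$ is replaced by $\tau(1+s\zeta)$, and $\Gamma(a)$ by
$$\iint_{0<c<b<a}\Big(\frac{\tau(b)}{\tau(c)}\Big)^\beta\Big(\frac{1+s\zeta(b)}{1+s\zeta(c)}\Big)^\beta dc\,db.$$
Let $\Gamma_1(a)$ and $\Gamma_2(a)$ be the first two derivatives of this expression at $s=0$. Their integrands are bounded in absolute value by $|\zeta(b)|+|\zeta(c)|$ and $3\zeta(b)^2+3\zeta(c)^2$, respectively. Since $\tau$ is non-increasing, $\int_0^a\zeta^2\le I/\tau(a)$. Hence
$$|\Gamma_1|\le\Lambda^{3/2}\sqrt{I/\tau},\qquad|\Gamma_2|\le3\Lambda I/\tau.$$
The second term equals $\int w\tau(\Gamma_1^2-\Gamma_2-2\zeta\Gamma_1)$. Using $\int\sqrt\tau\,|\zeta|\le\sqrt{\Lambda I}$, its absolute value is at most
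$$(\Lambda^4+3\Lambda^2+2\Lambda^2)I\le6\Lambda^4I\le18750\,\beta^2k^3.$$
The two bounds sum to at most $k^3$. ∎

## C Proofs in Section 4

### C.1 Proof of Theorem 2

Let $\rho:=1/(260\kappa\sqrt n)$ and $A_i:=2(1+\rho)^{-i}$. Since $\log_2(128n)\le9\sqrt n$,
$$(1+\rho)^s\le2\qquad\text{for all }s\le\log_2(128n).\tag{7}$$
Consider a call $\mathrm{Ascend}(\theta,i)$ with $0\le i\le n$ and $f(\theta)\ge f(\theta_1)$. Write its output as $\theta+2^i\ell v$, define its *slack* by $u:=2+i/n-\|v\|^2$, and let $N$ be the number of times it applies Update 1. We prove by strong induction on $i$ that
$$\phi(\theta+2^i\ell v)\ge\phi(\theta)+2^i,\qquad u\ge1/n,\qquad N\le A_i2^iu.\tag{8}$$
Note that $u\le3$ always, and that (8) implies $\|v\|\le\sqrt3$.

**Base case.** If $2^i<128n$, Lemma 5 gives the first claim. Also $\|v\|\le1$, so $u\ge1$. Finally, $N=2^i$, and $A_i\ge1$ by (7).

**Induction step.** Now $G\ge64n$. Let $(v_1,u_1,N_1)$ and $(v_2,u_2,N_2)$ describe the two recursive calls, and put $\eta:=2^j/G\in(u_1/128,\,u_1/64]$. Since $1/n\le u_1\le3$, we have $0\le j<i-1$. In both branches the second call starts at a point better than $\theta$, so the induction hypothesis applies to it. In both branches the total increase of $\phi$ is at least $2G$.

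*Case 1: the extrapolation is accepted.* Here $v=v_1+\eta v_2/2$, so $\|v\|^2\le\|v_1\|^2+4\eta$. Hence
$$u\ge\tfrac{15}{16}u_1+1/n.$$
Since $\eta>1/(128n)$, (7) gives $A_j\le2A_{i-1}$. Therefore
$$N\le A_{i-1}G(u_1+6\eta)\le\tfrac{35}{32}A_{i-1}Gu_1\le\frac{15}{8(1+\rho)}A_{i-1}Gu_1\le A_i2^iu.$$

*Case 2: the extrapolation is rejected.* Put $s:=\|v_1-v_2\|$ and $\bar u:=(u_1+u_2)/2$. The value of $\phi$ at the output exceeds $\phi(\theta'')$ by more than $\eta G$. These two points are at distance $G\ell s$. By condition 3, $\phi$ is $(2\kappa/\ell)$-Lipschitz, so
$$s\ge\frac\eta{2\kappa}\ge\frac{u_1}{256\kappa}.$$
Also $|u_1-u_2|\le2\sqrt3\,s$, which gives $\bar u\le u_1+\sqrt3\,s\le260\kappa s$. Since $v=(v_1+v_2)/2$, the parallelogram law and the AM–GM inequality yield
$$u=\bar u+\frac1n+\frac{s^2}4\ge\bar u+\frac s{\sqrt n}\ge(1+\rho)\bar u.$$
Thus $u\ge1/n$ and $N=N_1+N_2\le A_{i-1}2^i\bar u\le A_i2^iu$. This proves (8).

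**Conclusion.** For $i=n$, the increase of $\phi$ is at least $2^n\ge4D$, so the output is $\epsilon$-optimal. Using $2^n\le8D$, $n\ge\ln D$ and $\ln(1+\rho)\ge\rho/(1+\rho)$,
$$N\le6\cdot2^n(1+\rho)^{-n}\le48D\exp\Big(-\frac{\sqrt{\ln D}}{261\kappa}\Big).$$
The recursion is a binary tree in which every leaf applies Update 1 at least once. It therefore has at most $N-1$ internal nodes, each making two value queries. Including the output, there are at most $3N$ queries. ∎

### C.2 Additional Lemmas

**Lemma 5.** *Condition 1 and $f^*<\infty$ imply $\|\nabla f\|\le L_1(f^*-f)$. If also $\|\nabla f(\theta)\|\ge\sqrt\mu\,[f^*-f(\theta)]>0$, then Update 1 at $\theta$ increases $\phi$ by at least $1$.*

*Proof.* By condition 1 and Grönwall's inequality, $\|\nabla f\|$ changes by a factor of at most $e^{L_1s}$ along a curve of length $s$. Following the unit-speed gradient flow from a point with non-zero gradient gives
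$$f^*-f(\theta)\ge\int_0^\infty e^{-L_1s}\|\nabla f(\theta)\|\,ds=\frac{\|\nabla f(\theta)\|}{L_1}.$$
In particular, $f(\theta_1)<f^*$ implies $f<f^*$ everywhere, so $\phi$ is well defined.

On the segment from $\theta$ to $\theta^+$, we have $\|\nabla^2f\|\le e^{1/2}L_1\|\nabla f(\theta)\|\le2L_1\|\nabla f(\theta)\|$. By Taylor's theorem,
$$f(\theta^+)-f(\theta)\ge(\ell-L_1\ell^2)\|\nabla f(\theta)\|\ge\frac{\sqrt\mu}{4L_1}[f^*-f(\theta)].$$
The claim follows from $1-s\le e^{-s}$. ∎
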